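# The Limits of Blockwise Screening with Imaging Exposures: A Critical Block Size of $p^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging-genetic studies screen millions of variants against an image-valued exposure. Yu, Wang, Kong and Zhu (2022) score each variant by the operator norm of a $p\times q$ coefficient matrix. They then average the scores over linkage disequilibrium (LD) blocks, so as to retain blocks of individually weak variants. We determine when this works. We assume independent Gaussian pixel noise, $p\asymp q$, marginal effects of bounded rank, and an LD matrix whose smallest eigenvalue is bounded below.

Fix $\zeta>0$. If a block has at most $p^{2/3-\zeta}$ variants, each a fixed fraction below the single-variant spectral threshold, then asymptotically no function of its operator norms can tell it from a null block. For equicorrelated blocks of any size, we locate the per-block detection boundary for such functions up to a factor $p^{o(1)}$, and the block average attains it. The main tool is a new inequality for Gaussian matrices. We also show that a fixed subcritical spike moves the law of the $K$ largest singular values by $(K/p)^{2/3}p^{o(1)}$ in squared Hellinger distance.

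## 1 Introduction

Studies of Alzheimer's disease relate the shape of the hippocampus to cognitive decline, and genetic variants can confound this relation. A confounder may have no marginal association with the outcome, because its direct and indirect effects cancel. Yu et al. (2022) therefore also screen each variant against the image. Since neighbouring variants are inherited together, they pool the resulting scores within LD blocks.

Our goal is to find how much this pooling can gain. Their theorem on blockwise screening uses the same signal condition as their theorem on single variants, so it leaves the question open.

The natural benchmark is the spectral threshold, above which a low-rank signal separates from the noise spectrum (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). In spiked covariance models below this threshold, the largest eigenvalue has the same limit law as under the null (Baik et al., 2005; Bloemendal and Virág, 2013). The whole spectrum retains some power there (Onatski et al., 2013; Dobriban, 2017).

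Those results concern one matrix, and a block raises two further difficulties. First, a vanishing amount of information per variant can accumulate. We therefore need its rate, in a distance that adds over variants, and convergence in distribution does not supply one. Second, LD makes the noise matrices dependent. Top eigenvectors are known to be sensitive to noise (Chatterjee, 2014; Bordenave et al., 2020), but we need near independence of arbitrary functions of many top singular values.

We resolve both difficulties with one inequality. Measure the effect size by $\theta$, with $\theta=1$ at the spectral threshold. For $m$ variants with common correlation $\rho$, under the assumptions of Section 6, the detection boundaries are as follows, up to factors $p^{o(1)}$.

| Information used from each variant | Boundary for $\theta^4$ |
|---|---|
| Operator norm | $\min\{1,\ p^{2/3}/m+\rho^2\}$ |
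| $K$ largest singular values | $\min\{1,\ (p/K)^{2/3}/m+\rho^2\}$ |
| Entire matrix | $1/m+\rho^2$ |

The statistic of Yu et al. attains the first line. When $m\le p^{2/3-\zeta}$, that boundary is exactly $\theta=1$, so pooling does not even improve the constant. When $m\ge p^{2/3+\zeta}$ and $\rho\to0$, the same statistic detects every fixed $\theta>0$. We know of no earlier result giving this critical block size or the information rate $(K/p)^{2/3}$.

The proofs borrow several known ideas:

- Expressing noise sensitivity through low-degree weights comes from Benjamini et al. (1999) and Chatterjee (2014).
- The second-moment calculation follows Montanari et al. (2015) and Perry et al. (2018).
- Truncated likelihood ratios and invariant polynomials are used as in Kunisky et al. (2019, 2024).

The new step is to combine Markov's polynomial inequality with an integration by parts localized at the spectral edge.

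Section 2 describes the problem, Section 3 sets up the model and the rules, and Section 4 discusses scope. The supplementary material contains the theorems (Section 5), assumptions (Section 6), lemmas (Section 7) and proofs (Section 8).

## 2 Problem description

For $n$ subjects we observe covariates $X_{il}$, a $p\times q$ image $\mathbf Z_i$ and an outcome $Y_i$, with

$$Y_i=\sum_l X_{il}\beta_l+\langle \mathbf Z_i,\mathbf B\rangle+\epsilon_i,\qquad \mathbf Z_i=\sum_l X_{il}\mathbf C_l+\mathbf E_i .$$

The marginal estimates are $\widehat\beta_l^M=n^{-1}\sum_iX_{il}Y_i$ and $\widehat{\mathbf C}_l^M=n^{-1}\sum_iX_{il}\mathbf Z_i$. The set $\widehat{\mathcal M}^{block}$ of Yu et al. keeps variant $l$ if any of four statistics reaches its threshold. These are $|\widehat\beta_l^M|$, $\|\widehat{\mathbf C}_l^M\|_{op}$, and the averages of each over the block containing $l$.

Their Theorem 3 requires population marginal effects with operator norm at least of order $(pq)^{1/2}n^{-\kappa}$, where $\kappa<1/2$. We ask how small the effects can be, and how the answer depends on the block.

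## 3 Methodology

### 3.1 Basic set-up

We condition on the covariates and fix a block $\mathcal B=\{1,\dots,m\}$. Put $R_{ll'}=n^{-1}\sum_iX_{il}X_{il'}$, and let $R$ be the $m\times m$ matrix of these values within the block. With standardized covariates and independent $N(0,\sigma_e^2)$ pixel errors,

$$M_l:=\frac{\sqrt n}{\sigma_e}\widehat{\mathbf C}_l^M=\Theta_l+G_l,\qquad \Theta_l=\frac{\sqrt n}{\sigma_e}\sum_{l'}R_{ll'}\mathbf C_{l'} .$$

The $G_l$ are jointly Gaussian, and $\operatorname{Cov}(\operatorname{vec}G_l,\operatorname{vec}G_{l'})=R_{ll'}I$. This representation is exact. We call $m_e=m^2/\operatorname{tr}R^2$ the effective block size.

A *null block* has $\Theta_1=\dots=\Theta_m=0$. For $0<\theta\le2$, let $\mathcal S(\theta)$ consist of the blocks with

$$\operatorname{rank}\Theta_l\le r,\qquad \theta\le (pq)^{-1/4}\|\Theta_l\|_{op}\le 2\qquad(l\in\mathcal B).$$

A *rule* uses $M_1,\dots,M_m$ to keep or drop the block. Its risk is

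$$P_0(\text{keep})+\sup_{\mathcal S(\theta)}P_\Theta(\text{drop}).$$

As $p\to\infty$, a sequence of rules *succeeds* if its risk tends to 0. It is *powerless* if its risk is at least $1-o(1)$.

### 3.2 Blockwise screening with $K$ singular values

Write $s_K(M)=(\sigma_1(M),\dots,\sigma_K(M))$ for the $K$ largest singular values. A *$K$-rule* is any rule that depends only on $s_K(M_1),\dots,s_K(M_m)$. Define

$$N_K(M)=\Big\{\sum_{i\le K}\sigma_i(M)^2\Big\}^{1/2},\qquad T_K=\frac1m\sum_{l=1}^mN_K(M_l).$$

Then $T_1$ is the rescaled block statistic of Yu et al., and $T_p$ averages Frobenius norms.

An informal calculation explains the exponent. A subcritical signal raises the mean of $\sigma_1$ by about $\theta^2p^{-1/2}$, whereas $\sigma_1$ fluctuates on the scale $p^{-1/6}$. About $p^{2/3}/\theta^4$ independent scores are therefore needed to see the shift. Theorem 1 shows that no other use of the scores improves this exponent.

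## 4 Discussion

Among rules based on operator norms, the block average has the best possible exponent. Its inefficiency comes from reducing each matrix to one singular value. For example, with $m\asymp\sqrt p$ and $\rho=0$, operator norms are powerless for every fixed $\theta<1$, whereas Frobenius norms succeed when $\theta\gg p^{-1/8}$.

For the $100\times150$ hippocampal images of Yu et al., $p^{2/3}\approx22$. Our constants are unspecified, so this number only indicates scale.

The results have four restrictions:

- Pixel errors are independent. This is a special case of the model of Yu et al., so the lower bounds constrain that model, but the upper bounds do not cover spatially correlated noise.
- Success means that the two error probabilities for a block vanish. We do not determine the extra cost of genome-wide error control.
- Rules use the block's own statistics, as with the deterministic thresholds in the theorems of Yu et al. Thresholds obtained by ranking all blocks are not treated.
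- For $K=1$, the critical block size is determined only up to $p^{o(1)}$.

# Supplementary Material

## 5 Theoretical properties

The assumptions are listed in Section 6. Fix $\zeta\in(0,1/10]$. Positive constants $c,C$ depend only on $\zeta$ and on the constants $\Lambda,r,\delta$ in the assumptions, and $p$ is sufficiently large in terms of these. Throughout, $1\le K\le p$, the matrix $G$ has independent $N(0,1)$ entries, and $\mu_K$ is the law of $s_K(G)$.

### 5.1 Lower bound for all $K$-rules

**Theorem 1.** *Assume (B0)–(B3), and let $\|\Theta_l\|_{op}\le\theta(pq)^{1/4}$ for all $l\in\mathcal B$, where $\theta^2\le1-\delta$. Put $\mathbf s=(s_K(M_l))_{l\in\mathcal B}$. Then*

$$d_{TV}\big(\mathcal L(\mathbf s),\mu_K^{\otimes m}\big)\le C(\rho+\theta^2)\sqrt m\,\Big\{\frac{\max(K,p^\zeta)}p\Big\}^{1/3}.$$

*If (B4) also holds and $Y=(Y_1,\dots,Y_n)$, the same bound with $\rho+\nu$ in place of $\rho$ holds for $d_{TV}\big(\mathcal L(Y,\mathbf s),\mathcal L(Y)\otimes\mu_K^{\otimes m}\big)$.*

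Thus, in a small block, the operator norms reveal neither the signal nor the LD. The second statement covers all four screening statistics together.

**Corollary 1.** *Assume all the conditions of Theorem 1, including (B4). Suppose that $\beta_l=-\langle\mathbf C_l,\mathbf B\rangle$ for every $l$. For any deterministic thresholds, the probability that $\widehat{\mathcal M}^{block}$ contains some variant of $\mathcal B$ differs by at most $C\sqrt m\,p^{-(1-\zeta)/3}$ from its value when all $\beta_l$ and $\mathbf C_l$ vanish.*

### 5.2 Attainment and the detection boundary

**Theorem 2.** *Assume (B0)–(B3). There is a constant $c_2>0$ such that the rule which keeps the block when $T_K\ge EN_K(G)+c_2\theta^2\sqrt{K/p}$ has risk at most*

$$\frac C{\theta^2}\Big\{\frac{p^\zeta(p/K)^{2/3}}m+\frac1{m_e}\Big\}^{1/2}.$$

*The factor $p^\zeta$ can be omitted when $K=p$.*

**Theorem 3.** *Assume (B0)–(B3), with all off-diagonal entries of $R$ equal to $\rho$. Let $p\to\infty$, and allow $m,K,\rho,\theta$ to depend on $p$.*

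*(a) If $\theta^4\gg p^\zeta(p/K)^{2/3}/m+\rho^2$, thresholding $T_K$ succeeds.*

*(b) If $\theta^2\le1-\delta$ and $\theta^4\ll p^{-\zeta}(p/K)^{2/3}/m+\rho^2$, every $K$-rule is powerless.*

*(c) If $\theta\in(1,2]$ is fixed, thresholding $T_1$ succeeds for every $m$.*

*(d) If $\theta^4\gg1/m+\rho^2$, thresholding $T_p$ succeeds. If $\theta^4\ll1/m+\rho^2$, every rule is powerless.*

Here $a\ll b$ means $a/b\to0$. The last result concerns a single matrix. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Corollary 2.** *Assume (B1). If $\operatorname{rank}\Theta\le r$ and $\|\Theta\|_{op}=\theta(pq)^{1/4}$ with $0<\theta^2\le1-\delta$, then*

$$cp^{-\zeta}\theta^4(K/p)^{2/3}\le h^2\big(\mathcal L(s_K(G+\Theta)),\mu_K\big)\le Cp^{\zeta}\theta^4(K/p)^{2/3}.$$

## 6 Assumptions for main theorems

The constants $\Lambda\ge1$, $r\ge1$ and $\delta\in(0,1)$ are fixed.

**(B0)** Given the covariates, all entries of $\mathbf E_1,\dots,\mathbf E_n$ are independent $N(0,\sigma_e^2)$, with $\sigma_e$ known. Each covariate satisfies $n^{-1}\sum_iX_{il}^2=1$.

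**(B1)** $p\le q\le\Lambda p$.

**(B2)** $\operatorname{rank}\Theta_l\le r$ for $l\in\mathcal B$.

**(B3)** $R\succeq(1-\rho)I$, where $0\le\rho\le1-\delta$.

**(B4)** The $\epsilon_i$ are independent $N(0,\sigma_\epsilon^2)$, independent of the covariates and pixel errors, and

$$\nu:=\frac{\sigma_e^2\|\mathbf B\|_F^2}{\sigma_e^2\|\mathbf B\|_F^2+\sigma_\epsilon^2}\le1-\delta .$$

Assumption (B3) implies $m\le n$ and $|R_{ll'}|\le1-\delta$ for distinct $l,l'\in\mathcal B$. There is no other condition on $n$.

## 7 Auxiliary lemmas

Call $f$ *invariant* if $f(UGV)=f(G)$ for all orthogonal $U,V$. The Hermite chaos components of an invariant function are invariant. Let $\mathcal H_j$ be the invariant part of the $j$th chaos.

An element of $\mathcal H_j$ is determined by its leading homogeneous part, which is a symmetric polynomial in the squared singular values. Hence $\mathcal H_j=\{0\}$ for odd $j$. For even $j$, its dimension is at most the number of partitions of $j/2$, so

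$$\dim\mathcal H_j\le e^{C\sqrt j}.\tag{1}$$

We use four standard facts (Nualart, 2006, Chapter 1). Let $P$ belong to the $j$th chaos, let $f$ be Lipschitz, and let $F$ be a smooth matrix field with polynomially bounded first derivatives. Let $G'$ be an independent copy of $G$. Norms of gradients and fields are Hilbert–Schmidt norms.

- **(G1)** $E\{P(aG+\sqrt{1-a^2}\,G')\mid G\}=a^jP(G)$ for $|a|\le1$.
- **(G2)** $E\langle\nabla f,\nabla P\rangle=jE(fP)$, $E\|\nabla P\|^2=jEP^2$, and $E\|\nabla^2P\|^2=j(j-1)EP^2$.
- **(G3)** $\|P\|_{L^a}\le(a-1)^{j/2}\|P\|_{L^2}$ for $a\ge2$.
- **(G4)** $(E\langle\nabla f,F\rangle)^2\le Ef^2\cdot E(\|F\|^2+\|\nabla F\|^2)$.

Let $S=GG^T/p$ have eigenvalues $x_1\ge\dots\ge x_p$ and eigenvectors $u_i$. Put $x_\pm=(\sqrt{q/p}\pm1)^2$. The Marchenko–Pastur density is $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$. Let $\xi_i$ be the point with mass $i/p$ to its right, and set $\eta_0=p^{-2/3+\zeta/2}$.

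**Lemma 1 (rigidity).** *The event*

$$\mathcal R=\{|x_i-\xi_i|\le \eta_0\,i^{-1/3}/10\ \text{ for all } i\le p/2\}$$

*satisfies $P(\mathcal R^c)\le C_Dp^{-D}$ for every $D>0$.*

This is the Gaussian case of Bloemendal et al. (2014, Theorem 2.10).

Choose $c_1>0$ so that $[x_+-2c_1,x_+]$ has mass at most $1/4$ and the density there is of order $\sqrt{x_+-x}$. Counting the $\xi_i$ gives two consequences on $\mathcal R$, for every $w\ge\eta_0$.

- **(R1)** Each subinterval of $[x_+-c_1,x_+]$ of length $w$ contains at least $cpw^{3/2}$ eigenvalues.
- **(R2)** At most $Cpw^{3/2}$ eigenvalues are at least $x_+-w$.

The next lemma says that a matrix built from $G$ by low-degree polynomials cannot concentrate on the top eigenvectors.

**Lemma 2.** *Let $A(G)$ be a positive semidefinite $p\times p$ matrix whose entries are polynomials of degree at most $2j$, where $1\le j\le p^{1/4}$. Suppose that $A(UGV)=UA(G)U^T$ for all orthogonal $U,V$. Then $A=\sum_ia_iu_iu_i^T$, and on $\mathcal R$,*

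$$a_i\le Cj^3p^{-1}\operatorname{tr}A\qquad\text{whenever }x_i\ge x_+-c_1.$$

*Proof.* By equivariance, take $G$ diagonal. Simultaneous row and column sign changes show that $A$ is diagonal. Column sign changes show that each $a_i$ is a polynomial of degree at most $j$ in $x_1,\dots,x_p$. Permutations show that $a_i$ is symmetric in the $x_k$ with $k\ne i$, and has the same form for every $i$.

Express this symmetric dependence through the power sums $\sum_{k\ne i}x_k^t=\sum_kx_k^t-x_i^t$. This gives $a_i=Q(x_i)$, where $Q$ has degree at most $j$ and its coefficients depend on $G$ but not on $i$.

Let $Q_*$ be the maximum of $|Q|$ on $J=[x_+-c_1,x_++\eta_0]$. Markov's polynomial inequality gives $|Q'|\le2j^2Q_*/c_1$ on $J$. Hence $|Q|\ge Q_*/2$ on a subinterval of $J$ of length $c_1/(4j^2)$. Its part below $x_+$ has length at least $c_1/(8j^2)\ge\eta_0$, so by (R1) it contains at least $cp/j^3$ eigenvalues. Since all $a_k\ge0$, we get $\operatorname{tr}A\ge cpQ_*/j^3$. Finally, every $x_i\ge x_+-c_1$ lies in $J$. ∎

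The following is the main inequality.

**Lemma 3.** *Fix $C_0$, on which the constant below may also depend. If $K\ge p^\zeta$, $1\le j\le C_0\log p$ and $P\in\mathcal H_j$, then*

$$E\big[E\{P\mid s_K(G)\}^2\big]\le Cj^3(K/p)^{2/3}EP^2 .$$

*Proof.* Normalize $EP^2=1$. We may assume $K\le cp$ for a small $c$, since otherwise the claim is trivial. Take $\eta=C_1(K/p)^{2/3}$, with $C_1\ge1$ large enough that $x_K>x_+-\eta$ on $\mathcal R$. Then $\eta_0\le\eta\le c_1/4$.

*Localization.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $x_+-2\eta$, equals 1 above $x_+-\eta$, and has $|\chi'|\le2/\eta$. Put $F=\chi(S)\nabla P$. Let $\phi$ be smooth with compact support in

$$\mathcal O=\{\sigma_1>\dots>\sigma_K>\sqrt{p(x_+-\eta)}\},$$

and put $f=\phi(s_K(G))$. This function is Lipschitz. Almost everywhere, $\nabla f=\sum_{i\le K}(\partial_i\phi)u_iv_i^T$, where the $v_i$ are right singular vectors. Thus $\chi(S)\nabla f=\nabla f$. By (G2) and (G4),

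$$j^2\{E(fP)\}^2=(E\langle\nabla f,F\rangle)^2\le Ef^2\cdot E(\|F\|^2+\|\nabla F\|^2).\tag{2}$$

*Size of the field.* Let $H$ run over an orthonormal basis of $\mathbb R^{p\times q}$. Both

$$A=\nabla P\,\nabla P^T,\qquad A'=\sum_H(\partial_H\nabla P)(\partial_H\nabla P)^T$$

satisfy the hypotheses of Lemma 2. Put $\tau=\operatorname{tr}A+\operatorname{tr}A'$, so that $E\tau=j^2$. The product rule gives

$$\|F\|^2+\|\nabla F\|^2\le2\operatorname{tr}\{\chi(S)^2(A+A')\}+2\sum_H\|\{\partial_H\chi(S)\}\nabla P\|^2.\tag{3}$$

Call $i$ an *edge index* if $x_i\ge x_+-2\eta$. On $\mathcal R$ there are at most $Cp\eta^{3/2}$ edge indices. By Lemma 2, the first term of (3) is at most $Cj^3\eta^{3/2}\tau$.

For the second term, work in the singular bases of $G$. The $(i,k)$ entry of $\partial_H\chi(S)$ is

$$d_{ik}\,\frac{\sigma_kH_{ik}+\sigma_iH_{ki}}p,\qquad d_{ik}=\frac{\chi(x_i)-\chi(x_k)}{x_i-x_k},\quad d_{ii}=\chi'(x_i).$$

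With $a_k=u_k^TAu_k$, it follows that

$$\sum_H\|\{\partial_H\chi(S)\}\nabla P\|^2\le\frac{4x_1}p\sum_{i,k}d_{ik}^2a_k.\tag{4}$$

Now $d_{ik}=d_{ki}$ vanishes unless $i$ or $k$ is an edge index. If $i$ is one, then $|d_{ik}|\le8/\max(\eta,x_+-x_k)$. Summing over dyadic ranges of $x_+-x_k$ and using (R2) gives $\sum_kd_{ik}^2\le Cp\eta^{-1/2}$. Hence $\sum_{i,k}d_{ik}^2\le Cp^2\eta$ on $\mathcal R$.

By Lemma 2, the indices with $x_k\ge x_+-c_1$ contribute at most $Cj^3\eta\tau$ to (4). For every other $k$ we have $\sum_id_{ik}^2\le Cp\eta^{3/2}$, so those indices contribute at most $C\eta^{3/2}\tau$. Thus (3) is at most $Cj^3\eta\tau$ on $\mathcal R$.

Off $\mathcal R$, the bound $|d_{ik}|\le2/\eta$ shows that (3) is at most $C(1+x_1\eta^{-2})\tau$. By (G3), $\|\tau\|_{L^2}\le3^jj^2$, which is polynomial in $p$. Hölder's inequality and Lemma 1 bound the contribution of $\mathcal R^c$ by $C/p$. Consequently (2) gives

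$$\{E(fP)\}^2\le Cj^3\eta\,Ef^2 .$$

*Conclusion.* The functions $\phi$ are dense in $L^2(\mathcal O,\mu_K)$. The part of $E[E\{P\mid s_K\}^2]$ coming from $\mathcal O$ is therefore at most $Cj^3\eta$. The remaining part is at most

$$E\big(P^2\,1\{s_K\notin\mathcal O\}\big)\le3^j\Pr(\mathcal R^c)^{1/2}\le C/p.\qquad ∎$$

To introduce a signal $\Theta$, let $\widetilde\Theta=U\Theta V$ with independent Haar matrices $U,V$, and put

$$L(G)=E_{U,V}\exp\{\langle\widetilde\Theta,G\rangle-\|\Theta\|_F^2/2\}.$$

This is the likelihood ratio of $G+\widetilde\Theta$ with respect to $G$. For invariant $f$, we have $Ef(G+\Theta)=E(fL)$.

**Lemma 4.** *Let $\operatorname{rank}\Theta\le r$ and $\|\Theta\|_{op}^2\le\vartheta\sqrt{pq}$, where $\vartheta\le1-\delta/2$.*

*(a) $EL^2\le1+C\vartheta^2$.*

*(b) Fix $C_0$ and an even $k\ge2$. For $j\le C_0\log p$ and $P\in\mathcal H_j$,*

$$EP(G+\Theta)^2\le C\Big(\frac{k+1}{k-1}\Big)^jEP(G)^2,$$

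*where $C$ may also depend on $C_0$ and $k$.*

*Proof.* Write $\widetilde\Theta=U_r\operatorname{diag}(t_1,\dots,t_r)V_r^T$, with independent uniform frames $U_r,V_r$. A $p\times r$ standard Gaussian matrix $N$ equals $U_r(N^TN)^{1/2}$, with independent factors. Moreover $E(N^TN)^{1/2}=b_pI$, where $b_p\ge E\sigma_r(N)\ge\sqrt p-\sqrt r$.

By Jensen's inequality, replacing $U_r$ by $N/b_p$, and $V_r$ by its analogue, can only increase an exponential moment. For a fixed $\Gamma$ with singular values $g_a$, the resulting Gaussian integral gives

$$E\exp\langle\Gamma,\widetilde\Theta\rangle\le\prod_{a,b}\Big(1-\frac{g_a^2t_b^2}{b_p^2b_q^2}\Big)^{-1/2},\tag{5}$$

provided all $g_at_b<b_pb_q$. Since $EL^2=E\exp\langle\Theta,\widetilde\Theta\rangle$, part (a) follows.

For (b), let $\bar L$ be the projection of $L$ onto polynomials of degree at most $2j$. Take independent copies $\widetilde\Theta_1,\dots,\widetilde\Theta_k$, and put $o_{ab}=\langle\widetilde\Theta_a,\widetilde\Theta_b\rangle$ and $O=\sum_{a<b}|o_{ab}|$. We have the identity

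$$E_G\prod_a\exp\{z_a\langle\widetilde\Theta_a,G\rangle-z_a^2\|\Theta\|_F^2/2\}=\exp\sum_{a<b}z_az_bo_{ab}.$$

Sum the coefficients of the monomials with degree at most $2j$ in each $z_a$, and average over the copies. This gives

$$E\bar L^k\le E\sum_{i\le kj}O^i/i!.\tag{6}$$

Let $\mathcal G_b$ be the event that every signed sum of $\widetilde\Theta_1,\dots,\widetilde\Theta_b$ has operator norm at most $(1+\delta/4)\|\Theta\|_{op}$. Independent uniform frames are nearly orthogonal, so $\Pr(\mathcal G_b^c)\le Ce^{-cp}$. Since $O\le Cp$, the sum in (6) is always at most $e^{C\log^2p}$. These exceptional events therefore contribute $o(1)$.

On $\bigcap_b\mathcal G_b$, bound the sum by

$$e^O\le\sum_{\text{signs}}\prod_{b=2}^k\exp\Big\langle\sum_{a<b}\pm\widetilde\Theta_a,\widetilde\Theta_b\Big\rangle .$$

Attach the indicator of $\mathcal G_{b-1}$ to the $b$th factor, and integrate in the order $b=k,\dots,2$. Each integral is bounded by (5), because the signed sum has rank at most $kr$ and $(1+\delta/4)\vartheta\le1-\delta/4$. Thus $E\bar L^k\le C$.

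Finally, $E(P^2L)=E(P^2\bar L)\le\|P\|_{L^{2k/(k-1)}}^2\|\bar L\|_{L^k}$. Apply (G3). ∎

**Lemma 5.** *We have $\operatorname{Var}N_K(G)\le\min\{1,Cp^\zeta(K/p)^{1/3}\}$. Under (B3), for distinct $l,l'\in\mathcal B$,*

$$0\le\operatorname{Cov}\{N_K(G_l),N_K(G_{l'})\}\le CR_{ll'}^2K/p .$$

*Proof.* The function $f=N_K$ is 1-Lipschitz, so its variance is at most 1. This settles the variance bound for $K>p/2$. For $K\le p/2$, put $\bar f=(p\sum_{i\le K}\xi_i)^{1/2}\ge c\sqrt{pK}$. On $\mathcal R$,

$$|f-\bar f|\le|f^2-\bar f^2|/\bar f\le C\sqrt{p/K}\,\eta_0K^{2/3}=Cp^{\zeta/2}(K/p)^{1/6}.$$

The contribution of $\mathcal R^c$ is negligible by Lemma 1.

Let $\Pi=\sum_{i\le K}u_iu_i^T$. Almost everywhere $\nabla f=\Pi G/f$, which has norm 1. Let $f_j$ be the $j$th chaos component of $f$, and put $A=\nabla f_j\nabla f_j^T$. For $j\le p^{1/4}$, we have $\operatorname{tr}(\Pi A)\le Cj^3(K/p)\operatorname{tr}A$ on $\mathcal R$. This follows from Lemma 2 if $K\le cp$, and is trivial otherwise. By (G2),

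$$jEf_j^2\le E\{\operatorname{tr}(\Pi A)\}^{1/2}\le\big\{(Cj^3K/p)^{1/2}+\Pr(\mathcal R^c)^{1/2}\big\}(jEf_j^2)^{1/2}.$$

Hence $Ef_j^2\le Cj^2K/p$. For $j>p^{1/4}$, we have $Ef_j^2\le1\le j^4K/p$. By (G1), the covariance equals $\sum R_{ll'}^jEf_j^2$, summed over even $j\ge2$. The claim follows from $|R_{ll'}|\le1-\delta$. ∎

## 8 Proof of theorems

**Proof of Theorem 1.** Discarding singular values cannot increase total variation, so assume $K\ge p^\zeta$. Put

$$t=\max\{\rho,\ \theta^2/(1-\delta/2)\}.$$

Then $t\le C(\rho+\theta^2)$, and $t\le t_0$ for a constant $t_0<1$. The case $t=0$ is trivial.

*Step 1: conditional independence.* Since $R\succeq(1-t)I$, we can write

$$M_l=\sqrt t\,(W_l+\Theta_l')+\sqrt{1-t}\,G_l',\qquad\Theta_l'=\Theta_l/\sqrt t.\tag{7}$$

Here the $G_l'$ are independent standard Gaussian matrices, independent of $W=(W_l)$. Each $W_l$ is marginally standard Gaussian, and each $\Theta_l'$ satisfies the hypotheses of Lemma 4.

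Let $g(w)$ be the squared Hellinger distance between $\mu_K$ and the law of $s_K(\sqrt t\,w+\sqrt{1-t}\,G)$. Given $W$, the $M_l$ are independent. Since $d_{TV}\le h$ and $h^2$ is subadditive over products,

$$d_{TV}\big(\mathcal L(\mathbf s),\mu_K^{\otimes m}\big)\le\Big\{\sum_lEg(G+\Theta_l')\Big\}^{1/2}.$$

It remains to prove that

$$Eg(G+\Theta_l')\le Ct^2(K/p)^{2/3}.\tag{8}$$

*Step 2: the conditional density.* Let $(P_{ja})_a$ be an orthonormal basis of $\mathcal H_j$. Define elements of $L^2(\mu_K)$ by

$$\Delta_j(w)=\sum_aP_{ja}(w)\,E\{P_{ja}\mid s_K=\cdot\,\},\qquad\Delta(w)=\sum_{j\ge2}t^{j/2}\Delta_j(w).$$

By (1), $E\|\Delta_j(G)\|^2\le e^{C\sqrt j}$, so the series converges almost everywhere. For bounded $\phi$, expand $\phi(s_K)$ in chaoses and use (G1). This gives, for almost every $w$,

$$E\phi\{s_K(\sqrt t\,w+\sqrt{1-t}\,G)\}=\int\phi\,\{1+\Delta(w)\}\,d\mu_K .$$

A countable determining family of $\phi$ shows that $1+\Delta(w)$ is the conditional density. Therefore $g\le\min(\|\Delta\|^2,\|\Delta\|)$.

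Split $\Delta=\Delta_{\rm lo}+\Delta_{\rm hi}$ at $j=C_0\log p$. Considering which part has the larger norm gives

$$g\le4\|\Delta_{\rm lo}\|^2+2\|\Delta_{\rm hi}\|.$$

*Step 3: high degrees.* The function $\|\Delta_{\rm hi}\|$ is invariant. By Cauchy–Schwarz and Lemma 4(a), for a sufficiently large constant $C_0$,

$$E\|\Delta_{\rm hi}(G+\Theta_l')\|\le C\Big(\sum_{j>C_0\log p}t^je^{C\sqrt j}\Big)^{1/2}\le Ct^2/p .$$

*Step 4: low degrees.* Lemma 3 and (1) give $E\|\Delta_j(G)\|^2\le Cj^3e^{C\sqrt j}(K/p)^{2/3}$. Choose an even $k$ such that $b=(k+1)/(k-1)$ satisfies $bt_0<1$. The function $\|\Delta_j\|^2$ is a finite sum of squares of elements of $\mathcal H_j$. Lemma 4(b) and Minkowski's inequality therefore give

$$\{E\|\Delta_{\rm lo}(G+\Theta_l')\|^2\}^{1/2}\le C(K/p)^{1/3}\sum_{j\ge2}(bt)^{j/2}j^{3/2}e^{C\sqrt j}\le Ct(K/p)^{1/3}.$$

This proves (8) and the first statement.

*Step 5: the outcome.* Under (B4), the $\mathbf E_i$ are conditionally independent given $Y$. Their common conditional covariance is at least $\sigma_e^2(1-\nu)I$. Thus $(G_l)_l$ has conditional covariance at least $(1-\rho')I$, where

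$$\rho'=1-(1-\rho)(1-\nu)\le\min(\rho+\nu,\,1-\delta^2).$$

Define $t$ using $\rho'$. Then (7) holds with the $G_l'$ independent of $(Y,W)$. Repeat the argument, conditioning on $(Y,W)$. ∎

**Proof of Corollary 1.** In both models $Y_i=\langle\mathbf E_i,\mathbf B\rangle+\epsilon_i$, so $Y$ has the same law. The event in question depends only on $Y$ and the operator norms in $\mathcal B$. Apply Theorem 1 with $K=1$ to each model, and use the triangle inequality. ∎

**Proof of Theorem 2.** Let $T^0=m^{-1}\sum_lN_K(G_l)$. By Lemma 5,

$$\operatorname{Var}T^0\le C\frac Kp\,v,\qquad v=\frac{p^\zeta(p/K)^{2/3}}m+\frac1{m_e}.\tag{9}$$

The factor $p^\zeta$ is unnecessary when $K=p$.

We next bound the effect of the signal from below. Put $\theta_l^2=\|\Theta_l\|_F^2/\sqrt{pq}$, which lies in $[\theta^2,4r]$. Let $\Pi_l$ project onto the top $K$ left singular vectors of $G_l$. Define

$$f_l=N_K(G_l),\qquad a_l=\langle\Pi_lG_l,\Theta_l\rangle/f_l,\qquad b_l^2=\|\Pi_l\Theta_l\|_F^2-a_l^2\ge0 .$$

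Then

$$N_K(M_l)\ge\|\Pi_lM_l\|_F=\{(f_l+a_l)^2+b_l^2\}^{1/2}\ge f_l+a_l+\frac{b_l^2}{2(f_l+\|\Theta_l\|_F)} .$$

For a suitable constant $C_2$, this gives $N_K(M_l)\ge f_l+D_l$, where

$$D_l=a_l+\frac{b_l^2}{C_2\sqrt{Kp}}\,1\{\sigma_1(G_l)\le3\sqrt q\}.$$

Given the singular values of $G_l$, its singular frames are uniform. Conditionally, therefore,

$$Ea_l=0,\qquad Ea_l^2=\frac{\|\Theta_l\|_F^2}{pq},\qquad E\|\Pi_l\Theta_l\|_F^2=\frac Kp\|\Theta_l\|_F^2,\qquad E\|\Pi_l\Theta_l\|_F^4\le\frac{3K^2}{p^2}\|\Theta_l\|_F^4 .$$

The indicator equals 1 with probability at least $1/2$. Hence there is $c_2>0$ with

$$ED_l\ge4c_2\theta_l^2\sqrt{K/p},\qquad ED_l^2\le C\theta_l^2K/p .$$

By (G1), the correlation between $D_l$ and $D_{l'}$ is at most $|R_{ll'}|$ in absolute value. Write $\bar D=m^{-1}\sum_lD_l$ and $\bar\theta^2=m^{-1}\sum_l\theta_l^2$. Cauchy–Schwarz gives

$$\operatorname{Var}\bar D\le\frac{CK}{pm^2}\sum_{l,l'}|R_{ll'}|\theta_l\theta_{l'}\le\frac{CK\bar\theta^2}{p\sqrt{m_e}} .$$

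Since $\bar\theta\ge\theta$, Chebyshev's inequality and (9) yield

$$\Pr\big(\bar D<2c_2\theta^2\sqrt{K/p}\big)\le\frac C{\theta^2\sqrt{m_e}},\qquad \Pr\big(|T^0-ET^0|\ge c_2\theta^2\sqrt{K/p}\big)\le\frac{Cv}{\theta^4}.$$

A null block has $T_K=T^0$, and a block in $\mathcal S(\theta)$ has $T_K\ge T^0+\bar D$. Using $\min(1,x)\le\sqrt x$, the risk is at most $C\sqrt v/\theta^2$. ∎

**Proof of Theorem 3.** Here $1/m_e\le1/m+\rho^2$. Part (a) and the first half of (d) follow from Theorem 2.

For the second half of (d), write $G_l=\sqrt\rho\,W+\sqrt{1-\rho}\,G_l'$, with independent standard Gaussian matrices. Let $\Theta$ have rank one and norm $\theta(pq)^{1/4}$. There are two cases.

- If $\rho^2\ge1/m$, then $\theta^4\ll\rho^2$. Give every variant the same random signal $\widetilde\Theta$. The data are a randomization of $W+\widetilde\Theta/\sqrt\rho$. By Lemma 4(a), their $\chi^2$ divergence from the null is at most $C\theta^4/\rho^2\to0$.
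- If $\rho^2<1/m$, then $m\theta^4\to0$. Give the variants independent copies $\widetilde\Theta_l$. The data are a randomization of the independent matrices $G_l'+\widetilde\Theta_l/\sqrt{1-\rho}$. The divergence is at most $(1+C\theta^4)^m-1\to0$.

Both priors are supported on $\mathcal S(\theta)$, so every rule is powerless.

For (b), put $a=p^{-\zeta}(p/K)^{2/3}/m$. If $\rho^2\ge a$, then $\theta^4\ll\rho^2$, and the common-signal construction above applies. If $\rho^2<a$, apply Theorem 1 to the null block and to the block with all $\Theta_l=\Theta$. In each case the squared distance from $\mu_K^{\otimes m}$ is at most

$$Cam(K/p)^{2/3}p^{2\zeta/3}=Cp^{-\zeta/3}\to0 .$$

For (c), the function $\Theta\mapsto E\|G+\Theta\|_{op}$ is convex and invariant. It is therefore nondecreasing in each singular value. Its minimum over the allowed signals occurs at a rank-one matrix of norm $\theta(pq)^{1/4}$.

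Along a subsequence with $p/q\to y$, put $z=\theta y^{1/4}$. Benaych-Georges and Nadakuditi (2012) show that, for $z>y^{1/4}$,

$$\|G+\Theta\|_{op}/\sqrt q\to\sqrt{(1+z^2)(y+z^2)}\,/z>1+\sqrt y .$$

The null limit is $1+\sqrt y$. Each operator norm has variance at most 1, so the means have the same limits, and $\operatorname{Var}T_1\le1$. Hence $ET_1$ exceeds its null value by at least $c_\theta\sqrt p$, where $c_\theta>0$. The threshold $E\|G\|_{op}+p^{1/4}$ succeeds. ∎

**Proof of Corollary 2.** The upper bound follows from (8) with $\rho=0$ and convexity of $h^2$. If $K<p^\zeta$, first replace $K$ by $\lceil p^\zeta\rceil$.

For the lower bound, apply Theorem 2 with $R=I$, all $\Theta_l=\Theta$, and $m=\lceil C_3p^\zeta(p/K)^{2/3}\theta^{-4}\rceil$. For large $C_3$, the risk is at most $1/2$. The two product laws of the singular values are then at total variation distance at least $1/2$. Subadditivity gives $mh^2\ge1/4$. ∎
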